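# Optimizing Offer Sets Below the Near Neighbor Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that chooses $k$ of $n$ items for each arriving user has no time to examine them all. Farias, Li and Sinha showed that near neighbor search solves this problem in sub-linear time when rewards are monotone submodular and satisfy a sparsity condition. We improve their theorem under the same assumptions.

In every metric space they allow, we obtain the full ratio $1-1/e$ whenever their guarantee is non-trivial, and we save a factor $k$ in reward evaluations. In Euclidean space we also lower the exponent of $n$, below what the optimal hashing-based near neighbor structures provide. The search exponent falls from $1/c^2$ for locality-sensitive hashing, or $1/(2c^2-1)$ for data-dependent hashing, to $(c-\sqrt{c^2-1})^2$, and the whole time–space trade-off improves. For an explicit range of parameters, near-linear space suffices for an unconditionally optimal runtime exponent.

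## 1. Introduction

Online services select a few items for each visitor from a catalog too large to scan in the time available. Retrieving the items nearest to the user in an embedding is fast, but it ignores substitution among those items.

Farias, Li and Sinha (2020), henceforth FLS, showed how to account for substitution in sub-linear time. In their model a user is a mixture of $m$ types, the reward is monotone submodular, and the single-item rewards of any type sum to at most $n^\beta$. This bound must persist when distances shrink by a factor $c>1$. Their Theorem 1 achieves expected reward

$$(1-1/e)\big[(1-\epsilon_1)\mathrm{OPT}-\epsilon_2\big]\quad\text{in time}\quad O\Big((n^\alpha\log n+kmn^\beta)\frac{k}{\epsilon_2}\log\frac{k}{\epsilon_1}\Big). \tag{1}$$

Here $n^\alpha$ is the cost of a near neighbor query. Locality-sensitive hashing (LSH) with exponent $\rho$ gives $\alpha=\beta+(1-\beta)\rho$.

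This approach loses reward when it prunes the catalog, and it inherits its exponent from worst-case near neighbor search. We show that neither cost is necessary.

### 1.1. Our Contributions

1. **A Smaller Exponent:** In Euclidean space we replace $\alpha$ by $\beta+(1-\beta)\rho_q$, using space $n^{1+(1-\beta)\rho_u}$, whenever
$$c\sqrt{\rho_q}+\sqrt{c^2-1}\,\sqrt{\rho_u}\ge 1 .$$
Exponents in this section omit an arbitrarily small additive constant. The table compares this with the FLS framework equipped with optimal LSH (Andoni and Indyk 2008), and with the data-dependent structure of Andoni, Laarhoven, Razenshteyn and Waingarten (2017), henceforth ALRW. Values at $c=1.1$ are in parentheses. We also treat the unit sphere.

   | Regime | LSH | ALRW | This paper |
   |---|---|---|---|
   | $\rho_q=\rho_u$ | $1/c^2$ (0.83) | $1/(2c^2-1)$ (0.70) | $(c-\sqrt{c^2-1})^2$ (0.41) |
   | $\rho_q$ when $\rho_u=0$ | – | $(2c^2-1)/c^4$ (0.97) | $1/c^2$ (0.83) |
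   | $\rho_u$ when $\rho_q=0$ | – | $(2c^2-1)/(c^2-1)^2$ (32.2) | $1/(c^2-1)$ (4.8) |

2. **An Optimal Exponent in Near-Linear Space:** In Euclidean space, if $\beta\ge c^2/(c^4-c^2+1)$, near-linear space suffices for runtime exponent $\beta$. No algorithm with query access to the reward has a smaller exponent. At $\beta=0$, our trade-off matches the restricted-model lower bound of ALRW.

3. **No Loss from Pruning:** In every metric space allowed by FLS, we achieve $(1-1/e)\mathrm{OPT}$ whenever $\mathrm{OPT}\ge\epsilon$, in time $O\big((n^\alpha\log n+mn^\beta)\frac k\epsilon\log 2k\big)$. With $\epsilon=\epsilon_2$ this strengthens (1), whose guarantee is negative when $\mathrm{OPT}<\epsilon_2$.

The gain in the exponent has a simple source. The sparsity assumption holds at every point of the space, but FLS use it only at the user's location. The hard instance for near neighbor search at radius $\gamma$ is a random set on a sphere of radius $c\gamma/\sqrt2$. Sparsity at the *center* of that sphere excludes it. More generally, all but a few items are farther than $c\gamma$ from any center we choose. Seen from that center, such an item and a user within $\gamma$ of it subtend an angle of at most $\arcsin(1/c)$.

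Section 2 states the model. Section 3 shows how to optimize over a candidate pool without loss. Section 4 builds the pool and proves the main theorem. Section 5 gives lower bounds, and Section 6 concludes.

### 1.2. Related Work

**Offer Set Optimization:** FLS is the closest work. We keep their model, their two-step design, and their use of one search structure per dyadic reward level. An, Li, Nemala and Visotsky (2025) give sub-linear algorithms for a different class of objectives, single-layer transformers under rank assumptions.

**Submodular Maximization:** Our optimization step is a weighted form of the stochastic greedy algorithm of Mirzasoleiman et al. (2015). Inserting their algorithm into FLS would already save most of the factor $k$, but would keep both losses in (1).

**Approximate Nearest Neighbors:** Our search tree follows the design of Andoni and Razenshteyn (2015) and ALRW. It alternates the removal of dense clusters with spherical filters (Becker et al. 2016, Laarhoven 2015). Our contribution is to show that sparsity around the tree's own centers yields a better trade-off.

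Ahle, Aumüller and Pagh (2017) study reporting all near neighbors. Aumüller et al. (2018) observe that linear-space structures are output-sensitive, which is the idea behind Lemma 5. Charikar et al. (2020) exploit density bounds around the query for kernel density estimation. McCauley (2024) improves ALRW in near-linear space by function inversion, with an exponent that remains above $1/c^2$.

## 2. Model and Assumptions

Items form a set $V$ of $n$ points in a metric space $(\mathcal M,d)$. Offering $S\subseteq V$ to a user of type $u\in\mathcal M$ earns $f(S,u)\in[0,1]$. A user $U$ is uniform over $m$ given types. Write

$$g(S)=\mathsf E[f(S,U)],\qquad \mathrm{OPT}=\max_{|S|\le k}g(S).$$

The three assumptions are those of FLS.

**Assumption 1.** Each $f(\cdot,u)$ is monotone and submodular.

**Assumption 2.** For each $\gamma>0$ and $V'\subseteq V$, there is a randomized structure on $V'$ with query time $O(n^\alpha)$ and the following property. If at most $n^\beta$ items of $V'$ lie within $c\gamma$ of the query, then each item of $V'$ within $\gamma$ is returned with probability at least $1/2$.

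**Assumption 3.** For a non-increasing $p:[0,\infty)\to[0,1]$ and constants $c>1$ and $\beta\in[0,1)$, every $u\in\mathcal M$ satisfies

$$f(\{v\},u)\le p(d(v,u))\ \text{ for all }v\in V,\qquad \sum_{v\in V}p\big(d(v,u)/c\big)\le n^\beta .$$

As is implicit in FLS, we take $p$ to be left-continuous. This can always be arranged by lowering $c$ by an arbitrarily small amount.

Real arithmetic and evaluations of $f$ take unit time. So do distances in a general metric space, while in $\mathbb R^D$ we count their $O(D)$ cost. Runtimes are per user and exclude preprocessing, which never accesses $f$ or $U$. Users are independent of the preprocessing randomness.

### 2.1. Sparsity Around Every Point

Call $V$ **$(\gamma,B)$-sparse** if every closed ball of radius $c\gamma$ centered in $\mathcal M$ contains at most $B$ items. For $r\ge1$, put

$$\gamma_r=\sup\{x:p(x)\ge2^{-r}\},\qquad B_r=\min\{n,2^rn^\beta\}.$$

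Then $d(v,u)\le\gamma_r$ if and only if $p(d(v,u))\ge2^{-r}$. An item within $c\gamma_r$ of $u$ contributes at least $2^{-r}$ to the sum in Assumption 3. Hence

$$V\text{ is }(\gamma_r,B_r)\text{-sparse for every }r. \tag{2}$$

Degenerate levels need no search structure, and we omit them below. If $p(0)<2^{-r}$, the level is empty. If $\gamma_r=0$, we look up $u$. If $\gamma_r=\infty$, then $B_r=n$ and we can afford a scan.

## 3. Algorithm Overview

Fix $\epsilon\in(0,1]$. Define $\eta$, the integer $R$, and $\tau$ by

$$\eta=\frac1{20k},\qquad \frac{\epsilon}{216k}<2^{-R}\le\frac{\epsilon}{108k},\qquad \tau=2^{1-R}\le\frac{\epsilon}{54k}.$$

Fix an optimal set $S^*$. A pool $\tilde V\subseteq V$ is **good** if it contains every $o\in S^*$ with $g(\{o\})\ge\tau$. The algorithm first finds a pool that is likely to be good, and then optimizes over it. This section describes the second step.

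If $k\le2$, run ordinary greedy on $\tilde V$. Otherwise compute

$$W=\sum_{v\in\tilde V}g(\{v\})\le n^\beta,\qquad \mu=\frac{27}{\epsilon}\ln\frac1\eta .$$

Starting from the empty set, perform $k$ rounds. In each round, draw $\lceil\mu W\rceil$ independent items from $\tilde V$ with probabilities proportional to $g(\{v\})$. Add the drawn item, if any, with the largest marginal value.

**Lemma 1.** *This procedure takes time $O\big(m|\tilde V|+mn^\beta\frac k\epsilon\log2k\big)$. If $\mathrm{OPT}\ge\epsilon$ and $\tilde V$ is good, its output satisfies*
$$\mathsf E[g(S)]\ge(1-1/e+2\eta)\,\mathrm{OPT}.$$

**Proof.** An evaluation of $g$ costs $O(m)$, and a draw from an alias table costs $O(1)$. This gives the runtime.

For $k\le2$, greedy has ratio at least $3/4$ (Nemhauser et al. 1978). It therefore earns at least $\frac34(\mathrm{OPT}-k\tau)\ge0.736\,\mathrm{OPT}$, which suffices.

Let $k\ge3$ and $q=1-2/k$, so that $q^k\ge1/27$. Let $S_i$ be the set after $i$ rounds, and let $G_i=\mathrm{OPT}-g(S_i)$. We track an upper bound on $G_i$ that cannot fall too quickly:

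$$\Gamma_0=\mathrm{OPT},\qquad \Gamma_{i+1}=\max\{G_{i+1},\,q\Gamma_i\}.$$

We claim that, given the first $i<k$ rounds,

$$\mathsf E[\Gamma_{i+1}]\le\Big(1-\frac{1-\eta}{k}\Big)\Gamma_i. \tag{3}$$

If $G_i\le q\Gamma_i$, then $\Gamma_{i+1}=q\Gamma_i$ and (3) holds. Otherwise $G:=G_i>q^{k}\mathrm{OPT}\ge\epsilon/27$. Put $\delta=G/k$, so that $\delta/2\ge\tau$.

By submodularity, the marginal values of the items of $S^*$ at $S_i$ sum to at least $G$. Choose numbers $x_o\ge0$, for $o\in S^*$, that sum to $G$ and are at most these marginal values. Then $x_o\le g(\{o\})$, so the set $O=\{o:x_o\ge\delta/2\}$ lies in $\tilde V$.

Let $\Delta$ be the gain in this round, and let $X(y)=\sum_{o\in O:\,x_o\ge y}x_o$. Since $X(y)\le G$ and $e^{-\mu G}\le\eta$, concavity gives

$$\mathsf P(\Delta\ge y)\ge1-e^{-\mu X(y)}\ge(1-\eta)X(y)/G .$$

Integrating over $0<y\le2\delta$,

$$\mathsf E[\min\{\Delta,2\delta\}]\ge\frac{1-\eta}{G}\sum_{o\in O}x_o\min\{x_o,2\delta\}\ge\frac{1-\eta}{G}\sum_{o\in S^*}(2\delta x_o-\delta^2)\ge(1-\eta)\delta .$$

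The middle step uses $x\min\{x,2\delta\}\ge2\delta x-\delta^2$, and the fact that $2\delta x_o-\delta^2<0$ for $o\notin O$. This is why the pruned items cost nothing. Now

$$\Gamma_{i+1}\le\max\{G-\Delta,\,qG\}+q(\Gamma_i-G)=G-\min\{\Delta,2\delta\}+q(\Gamma_i-G),$$

and taking expectations proves (3).

Finally, $\ln(1-x)\le-x-x^2/2$ gives

$$\frac{\mathsf E[G_k]}{\mathrm{OPT}}\le\exp\Big(-1+\eta-\frac{(1-\eta)^2}{2k}\Big)\le e^{-1-0.4/k}\le \frac{1-0.3/k}{e}\le\frac1e-2\eta.\qquad\blacksquare$$

## 4. The Approach in Detail: Sampling from a Sparse Catalog

### 4.1. Sampling in a General Metric Space

A **sampler** takes a type $u$ and returns a random set $\mathcal L(u)\subseteq V$, independently across calls, such that

$$\mathsf P(v\in\mathcal L(u))\ge \frac{p(d(v,u))}{32}\ \text{ whenever }p(d(v,u))\ge\frac\tau2,\qquad \mathsf E|\mathcal L(u)|\le2n^\beta. \tag{4}$$

The next lemma is a version of the locality-sensitive sampling lemma of FLS. Lemmas 2–5 are proved in Appendix A.

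**Lemma 2.** *Under Assumptions 2 and 3, there is a sampler that takes time $O(Rn^\alpha)$ per call.*

### 4.2. Searching a Set That Is Sparse Everywhere

Let $\mathcal M$ be $\mathbb R^D$ or the unit sphere in $\mathbb R^D$, with Euclidean distance. The first case covers every closed convex $\mathcal M\subseteq\mathbb R^D$, because projecting a center onto $\mathcal M$ does not increase its distance to any item. On the sphere, fix $\bar\gamma\in(0,\sqrt2/c]$ and consider radii $\gamma\le\bar\gamma$ with $c\gamma<\sqrt2$.

Define $\kappa_0,\kappa\in(0,1)$ by

$$\kappa_0=1-\frac1{c^2},\qquad 1-\kappa^2=\begin{cases}\dfrac1{c^2}&\text{in }\mathbb R^D,\\[2mm] \dfrac{4-\bar\gamma^2}{c^2(4-c^2\bar\gamma^2)}&\text{on the sphere.}\end{cases} \tag{5}$$

Call a pair $\rho_q,\rho_u\ge0$ **$\kappa$-admissible** if

$$\sqrt{\rho_q}+\kappa\sqrt{\rho_u}\ge\sqrt{1-\kappa^2}.$$

The ALRW trade-off consists of the $\kappa_0$-admissible pairs, and a larger $\kappa$ gives a strictly better curve. In $\mathbb R^D$ we have $\kappa=\sqrt{\kappa_0}>\kappa_0$. On the sphere $\kappa\ge\kappa_0$, with equality only at $\bar\gamma=\sqrt2/c$.

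**Proposition 1.** *Let $V$ be $(\gamma,B)$-sparse with $1\le B\le n$, and fix $\zeta>0$. There are structures, built in expected polynomial time, that return only items within $\gamma$ of the query. For each fixed query, they return all such items with probability $1-O(n^{-5})$. Their expected costs are:*

*(A) time $O\big(Dn^\zeta B(n/B)^{\rho_q}\big)$ and space $O\big(Dn^{1+\zeta}(n/B)^{\rho_u}\big)$, for any fixed $\kappa$-admissible pair;*

*(B) time $O\big(Dn^\zeta\big[B+(n/B)^{1-\kappa^2}B^{1-\kappa_0^2}\big]\big)$ and space $O(Dn^{1+\zeta})$.*

The proof uses three lemmas. The first describes how items look from a center $z\in\mathcal M$.

- In $\mathbb R^D$, let $\pi_z(x)$ be the unit vector along $x-z$. Let $E_z$ be the closed ball of radius $c\gamma$ about $z$.
- On the sphere, let $\pi_z(x)$ be the unit vector along $x-\langle x,z\rangle z$. Let $E_z$ be the union of the closed balls of radius $c\gamma$ about $z$ and $-z$.

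Sparsity gives $|V\cap E_z|\le2B$ for *every* center $z$.

**Lemma 3.** *(i) If $v\notin E_z$ and $d(u,v)\le\gamma$, then $\pi_z(u)$ and $\pi_z(v)$ are defined and $\langle\pi_z(u),\pi_z(v)\rangle\ge\kappa$.*

*(ii) Let $0<\sigma_0\le1/2$ and $\lambda=\sqrt{1-\sigma_0^2/4}$. Let $L>0$, with $L\le\sqrt2$ on the sphere, and let $e$ be in the range of $\pi_z$. One can compute $z'\in\mathcal M$ such that, for all $w\in\mathcal M$,*
$$d(w,z)\le L\ \text{ and }\ \langle\pi_z(w),e\rangle\ge\sigma_0\quad\Longrightarrow\quad d(w,z')\le\lambda L .$$

The second lemma provides spherical filters. A finite multiset $X$ of unit vectors is **$(\sigma,b)$-spread** if, for every unit vector $e$, at most $|X|/(10b)$ members $x$ have $\langle x,e\rangle\ge\sigma$.

**Lemma 4.** *Fix any $\kappa\in(0,1)$, a $\kappa$-admissible pair, and $\zeta>0$. For all sufficiently small $\sigma$, and then all sufficiently large $b$, there is a random family of pairs of half-spaces $(A_i,Q_i)$, of size independent of $D$, with two properties.*

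*(i) In expectation, any unit vector lies in at most $b^{\rho_u+\zeta}$ of the $A_i$ and at most $b^{\rho_q+\zeta}$ of the $Q_i$.*

*(ii) Let $X$ be $(\sigma,b)$-spread, and let $x,y$ be unit vectors with $\langle x,y\rangle\ge\kappa$. With probability at least $1/2$, some $i$ has $x\in A_i$, $y\in Q_i$ and $|X\cap A_i|\le|X|/b$.*

The third lemma is needed only for part (B). It does not assume sparsity.

**Lemma 5.** *Fix $\zeta>0$. Let $P\subset\mathbb R^D$ consist of at most $n$ points in a given ball of radius $O(\gamma\log n)$. There is a structure of expected size $O(D|P|n^\zeta)$ that, for each fixed $u$, reports each point within $\gamma$ of $u$ with probability at least $1-n^{-6}$. Its expected query time is*
$$O\Big(Dn^\zeta\big[\,|P|^{1-\kappa_0^2}+|\{w\in P:d(w,u)\le c\gamma\}|\,\big]\Big).$$

**Proof of Proposition 1.** We prove the bounds with $n^{O(\zeta)}$ in place of $n^\zeta$, and then rescale $\zeta$. Take $\sigma\le1$ and $b\ge2^{1/\zeta}$ from Lemma 4. Put $\sigma_0=\sigma^2/2$ and $h=\lceil\log_b(n/B)\rceil$, and let $\lambda$ be as in Lemma 3.

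*Initial buckets.* We first bound the diameter using the hash of Datar et al. (2004). Let $t=\lceil2\log_2n\rceil+2$ and $\omega=4t\gamma$. Hash $x$ to

$$\big(\lfloor(\langle a_i,x\rangle+o_i)/\omega\rfloor\big)_{i\le t},$$

with independent standard Gaussian vectors $a_i$ and uniform shifts $o_i\in[0,\omega)$.

Points within $\gamma$ of each other are separated with probability at most $t\gamma/\omega=1/4$. Points more than $2\omega$ apart agree in each coordinate with probability below $1/2$. So some bucket has diameter above $2\omega$ with probability at most $n^22^{-t}\le1/4$. Discard any such bucket.

Each remaining bucket becomes a root, centered at one of its items, with radius $L_0=2\omega$. On the sphere, if $2\omega>\sqrt2$, split the bucket instead between two opposite hemispheres and use two roots of radius $L_0=\sqrt2$. In both cases $L_0=O(\gamma\log n)$.

*The tree.* A node has a nonempty item set $P$, a center $z$, and labels $(\ell,j)$ such that

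$$|P|\le nb^{-\ell},\qquad d(w,z)\le\lambda^jL_0\ \text{ for all }w\in P.$$

Roots have labels $(0,0)$. If $\ell=h$, the node stores $P$ as its *list* and has no children. Otherwise it performs three steps.

1. Move $P\cap E_z$ from $P$ to the node's list.
2. While some $v\in P$ has a cluster $C=\{w\in P:\langle\pi_z(w),\pi_z(v)\rangle\ge\sigma_0\}$ with $|C|\ge\sigma_0|P|/(10b)$, remove $C$ from $P$. Make it a *cluster child* with labels $(\ell,j+1)$ and the center given by Lemma 3(ii).
3. Draw a fresh family from Lemma 4. Each nonempty set $\{w\in P:\pi_z(w)\in A_i\}$ of size at most $|P|/b$ becomes a *filter child* with center $z$ and labels $(\ell+1,j)$.

A query $u$ starts at the roots of its bucket. At each node it scans the list for items within $\gamma$, visits all cluster children, and visits the filter children with $\pi_z(u)\in Q_i$. It skips the filter children if $\pi_z(u)$ is undefined.

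Every list has at most $2B$ items. Each cluster takes a constant fraction of what remains, so a node has at most $K=O(\log n)$ cluster children. Once $\lambda^jL_0\le c\gamma$, Step 1 empties the node. Hence $j\le J=O(\log\log n)$.

*The remainder is spread.* After Step 2, suppose that for some unit vector $e$ the set $Y=\{w\in P:\langle\pi_z(w),e\rangle\ge\sigma\}$ has more than $|P|/(10b)$ items. Then

$$\sum_{v,w\in Y}\langle\pi_z(v),\pi_z(w)\rangle=\Big\|\sum_{w\in Y}\pi_z(w)\Big\|^2\ge2\sigma_0|Y|^2 .$$

So the inner products of some $v\in Y$ with the members of $Y$ sum to at least $2\sigma_0|Y|$. Each is at most $1$, so at least $\sigma_0|Y|$ of them are at least $\sigma_0$. This contradicts the termination of Step 2. Thus $\pi_z(P)$ is $(\sigma,b)$-spread in Step 3.

*Correctness.* Fix $v\in V$ with $d(u,v)\le\gamma$. With probability at least $1/2$, the query visits a root containing $v$.

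At a visited node containing $v$, the item is in the list, in a cluster child, or in the remainder. In the last case $v\notin E_z$. By Lemmas 3(i) and 4(ii), the query then visits a filter child containing $v$ with probability at least $1/2$.

A path has at most $h$ filter steps, so $v$ is found with probability at least $2^{-h-1}$. We use $\lceil6\cdot2^{h+1}\ln n\rceil$ independent copies of the whole construction. Then $v$ is missed with probability at most $n^{-6}$, and a union bound covers all $v$. Since $2^h\le2n^\zeta$, the number of copies is $n^{O(\zeta)}$.

*Cost.* Let $F(\ell,j)$ be the expected number of visited nodes with labels $(\ell,j)$ in one copy. A node's filters are independent of whether the node is visited. Hence $F(0,0)\le2$, and for other labels

$$F(\ell,j)\le K\,F(\ell,j-1)+b^{\rho_q+\zeta}F(\ell-1,j),$$

where terms with a negative label vanish. By induction,

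$$F(\ell,j)\le2^{\ell+j+1}K^jb^{(\rho_q+\zeta)\ell}.$$

We have $(2K)^J=n^{o(1)}$ and $b^h\le bn/B$. Summing over labels and copies, the query visits $(n/B)^{\rho_q}n^{O(\zeta)}$ nodes in expectation. Each visit costs $O(DB+K)$.

The same recursion counts the nodes containing a fixed item, with $1$ in place of $K$ and $\rho_u$ in place of $\rho_q$. Their expected number is $(n/B)^{\rho_u}n^{O(\zeta)}$. Each node is built in polynomial time and needs $O(D)$ words besides its list and child pointers. This proves (A).

For (B), take $\rho_u=0$ and $\rho_q=1-\kappa^2$, and store each list in the structure of Lemma 5. Over all visited lists, the first term of that lemma's query time contributes $D(n/B)^{1-\kappa^2}B^{1-\kappa_0^2}n^{O(\zeta)}$. At most $B$ items lie within $c\gamma$ of $u$, and each belongs to $n^{O(\zeta)}$ lists in expectation. So the second term contributes $DBn^{O(\zeta)}$. The space is $Dn^{1+O(\zeta)}$, and each near item is missed with probability at most $2n^{-6}$. $\blacksquare$

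### 4.3. Putting It All Together

On the sphere, take $\bar\gamma$ in (5) to be $\sqrt2/c$, or any smaller positive constant such that $p(x)\le\epsilon/(216k)$ for all $x>\bar\gamma$.

**Theorem 1.** *Suppose Assumptions 1 and 3 hold, and let $\epsilon\in(0,1]$. In each case below, there are a data structure and an algorithm that returns a set $S$ of at most $k$ items with*

$$\mathsf E[g(S)]\ge(1-1/e)\,\mathrm{OPT}\qquad\text{whenever }\mathrm{OPT}\ge\epsilon,$$

*in expected time*

$$O\Big((T+mn^\beta)\,\frac k\epsilon\,\log2k\Big).$$

*(a) In any metric space satisfying Assumption 2, $T=n^\alpha\log n$.*

*(b) In $\mathbb R^D$ or on the sphere, for any fixed $\zeta>0$ and $\kappa$-admissible pair,*
$$T=D\,n^{\beta+(1-\beta)\rho_q+\zeta},\qquad\text{with expected space }O\big(D\,n^{1+(1-\beta)\rho_u+\zeta}\big).$$

*(c) In $\mathbb R^D$ or on the sphere, for any fixed $\zeta>0$,*
$$T=D\,n^{\max\{\beta,\ (1-\beta)(1-\kappa^2)+\beta(1-\kappa_0^2)\}+\zeta},\qquad\text{with expected space }O\big(D\,n^{1+\zeta}\big).$$

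**Proof.** If $k/\epsilon\ge n$, or $n$ is bounded by a constant, apply Lemma 1 with $\tilde V=V$. Otherwise $R=O(\log n)$.

Given a sampler, draw

$$s=\Big\lceil\frac{64}{\tau}\ln\frac k\eta\Big\rceil=O\Big(\frac k\epsilon\log2k\Big)$$

independent types from $U$. Let $\tilde V$ be the union of the sampler's outputs on these types. Then $\mathsf E|\tilde V|\le2sn^\beta$.

If $g(\{o\})\ge\tau$, then $\mathsf E[p(d(o,U))]\ge\tau$. Types with $p(d(o,u))<\tau/2$ contribute at most $\tau/2$ to this expectation. By (4), each call returns $o$ with probability at least $\tau/64$. A union bound over $S^*$ shows that $\tilde V$ is good with probability at least $1-\eta$.

For (a), use the sampler of Lemma 2.

For (b) and (c), first consider an ideal sampler. It picks a level $r\in\{1,\dots,R\}$ with probability $2^{-r}$ and returns all items within $\gamma_r$ of $u$. With the remaining probability it returns nothing. Item $v$ is returned with probability

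$$\sum_{r\le R:\ 2^{-r}\le p(d(v,u))}2^{-r}.$$

This sum is at most $2p(d(v,u))$. It is at least $p(d(v,u))/2$ when $p(d(v,u))\ge\tau/2$. So (4) holds.

We implement this sampler with one structure from Proposition 1 per level, which (2) permits. On the sphere, a level with $c\gamma_r\ge\sqrt2$ has $n\le2B_r$, because two balls of radius $\sqrt2$ cover the sphere. Such a level is scanned directly, and every other level has $\gamma_r\le\bar\gamma$.

The sampled types and levels are independent of the structures, and $s=O(n\log n)$. Hence all $s$ calls agree with the ideal sampler except with probability $O(sn^{-5})\le\eta$. The actual outputs are always subsets of the ideal ones.

Let $C(B)$ denote either time bound in Proposition 1. The ratio $C(B)/B$ is non-increasing, and $n^\beta\le B_r\le2^rn^\beta$. A call therefore takes expected time

$$\sum_{r\le R}2^{-r}C(B_r)\le R\,C(n^\beta).$$

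The total space is likewise at most $R$ times the bound at $B=n^\beta$. Rescaling $\zeta$ absorbs the factor $R$.

In all three cases the pool is good with probability at least $1-2\eta$. Lemma 1 gives the stated runtime and an expected reward of at least $(1-2\eta)(1-1/e+2\eta)\mathrm{OPT}\ge(1-1/e)\mathrm{OPT}$. $\blacksquare$

In $\mathbb R^D$, the maximum in (c) equals $\beta$ exactly when $\beta\ge c^2/(c^4-c^2+1)$. The space bounds in (b) and (c) also do not grow with $k$ or $1/\epsilon$, whereas FLS store a separate structure for each call.

## 5. Lower Bounds

The first bound shows that the exponent $\beta$ and the factor $1/\epsilon$ are necessary.

**Proposition 2.** *Let $k=m=1$ and $n^\beta/\epsilon\le n$. An algorithm that accesses $f$ only by evaluations at query time, and meets the reward guarantee of Theorem 1, needs expected time $\Omega(n^\beta/\epsilon)$ on some instance in $\mathbb R^D$.*

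**Proof.** Place $N=\lfloor n^\beta/\epsilon\rfloor$ items within distance $1$ of the user. Place each remaining item more than $2c$ from all other items. Let $p(x)=\epsilon\mathbf 1[x\le1]$, and choose $v^*$ uniformly among the first $N$ items. Writing $S_u$ for the items of $S$ within distance $1$ of $u$, set

$$f(S,u)=\epsilon\min\Big\{1,\ \tfrac12|S_u|+\tfrac12\mathbf 1[v^*\in S_u]\Big\}.$$

Assumptions 1 and 3 hold, and $\mathrm{OPT}=\epsilon$. The algorithm must output $v^*$ with probability at least $1-2/e>1/4$.

An evaluation depends on $v^*$ only when $|S_u|=1$, so it tests at most one item. Suppose the algorithm makes $Q$ evaluations in expectation. Stopping it after $8Q$ leaves success probability at least $1/8$. That probability is at most $(8Q+1)/N$. $\blacksquare$

The second bound concerns the *planted problem with correlation $\kappa'$*. The data are independent uniform vectors $x_1,\dots,x_n\in\{\pm D^{-1/2}\}^D$, with $D=\omega(\log n)$ and $D=n^{o(1)}$. The query $y$ is a random $x_i$ with each sign flipped independently with probability $(1-\kappa')/2$. The task is to recover $i$.

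ALRW prove that a *list-of-points* structure for this problem with success probability $2/3$, time $n^{\rho_q+o(1)}$ and space $n^{1+\rho_u+o(1)}$ must have $(\rho_q,\rho_u)$ $\kappa'$-admissible. Such a structure stores the data points that fall in each of a fixed collection of sets, and a query scans some of the resulting lists.

**Proposition 3.** *For every fixed $\kappa'\in(\sqrt{1-1/c^2},1)$, the planted problem reduces, by rescaling the data and the query, to offer set optimization in $\mathbb R^D$ with $\beta=0$, $k=m=1$ and constant $\epsilon$.*

**Proof.** Choose $L$ with $c<L<(1-\kappa'^2)^{-1/2}$. Let $v_j=Lx_j$ and $u=L\kappa'y$. By Hoeffding's inequality, with probability $1-o(1)$ we have $\langle x_i,y\rangle=\kappa'+o(1)$, while all other inner products between distinct vectors are $o(1)$. Then, for large $n$,

$$d(u,v_i)^2=L^2(1-\kappa'^2)+o(1)<1,\qquad d(u,v_j)^2=L^2(1+\kappa'^2)+o(1)>1\quad(j\ne i).$$

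If $t$ items lie in a ball of radius $c$, their mean squared distance to their centroid is at most $c^2$. That quantity is at least $L^2(1-1/t-o(1))$. Hence $t\le B:=2/(1-c^2/L^2)$.

Take $\epsilon=1/B$, $p(x)=\epsilon\mathbf 1[x\le1]$ and $f(S,u)=\max_{v\in S}p(d(v,u))$, with $f(\emptyset,u)=0$. Assumptions 1 and 3 hold with $\beta=0$, and only $v_i$ earns a reward. The guarantee of Theorem 1 therefore recovers $i$ with probability at least $1-1/e-o(1)$. Two independent runs raise this above $2/3$. $\blacksquare$

Thus, in $\mathbb R^D$ at $\beta=0$, any polynomial improvement of Theorem 1(b) would beat the list-of-points bound on the planted problem. This barrier applies only to that restricted model. It does not cover function inversion, for example.

## 6. Conclusion

The sparsity assumption of FLS makes retrieval polynomially easier than the hashing-based trade-off for general near neighbor search suggests. It also permits pruning with no loss in the ratio $1-1/e$.

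We have not determined the best trade-off for intermediate $\beta$. In particular, we do not know whether near-linear space permits the exponent $\max\{\beta,1/c^2\}$ in $\mathbb R^D$. The structures of Proposition 1 are static and have large constants, and we have not evaluated them empirically.

## Appendix A. Additional Proofs

### A.1. Proof of Lemma 2

For each $r\le R$, form $V_r$ by keeping each item independently with probability $2^{-r-2}$. Build the structure of Assumption 2 on $V_r$ with radius $\gamma_r$. A call queries every level, and at level $r$ keeps the returned items within $\gamma_r$. Each of the calls made for a user has its own independent copy, built offline.

Item $v$ is returned with probability at most $p(d(v,u))/2$, which gives the size bound in (4).

Suppose $p(d(v,u))\ge2^{-R}$. Take the least $r\ge1$ with $2^{-r}\le p(d(v,u))$, and condition on $v\in V_r$. By (2), the expected number of other items of $V_r$ within $c\gamma_r$ of $u$ is at most $n^\beta/4$. By Markov's inequality, this number is below $\lfloor n^\beta\rfloor$ with probability at least $1/2$, and then Assumption 2 applies. So $v$ is returned with overall probability at least $2^{-r-4}\ge p(d(v,u))/32$. $\blacksquare$

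### A.2. Proof of Lemma 3

(i) If $x\ne0$ and $\|x-y\|^2\le(1-\kappa^2)\|x\|^2$, then $y\ne0$ and

$$2\langle x,y\rangle\ge\kappa^2\|x\|^2+\|y\|^2\ge2\kappa\|x\|\|y\|. \tag{6}$$

In $\mathbb R^D$, apply (6) to $x=v-z$ and $y=u-z$.

On the sphere, let $\varsigma(t)=t\sqrt{1-t^2/4}$ be the sine of the angle subtended by a chord of length $t$. It increases on $[0,\sqrt2]$. Let $x$ and $y$ be the projections of $v$ and $\langle u,v\rangle u$ onto $z^\perp$, and note that $\langle u,v\rangle>0$. Then

$$\|x\|>\varsigma(c\gamma),\qquad \|x-y\|\le\|v-\langle u,v\rangle u\|\le\varsigma(\gamma).$$

The ratio $\varsigma(\gamma)^2/\varsigma(c\gamma)^2=(4-\gamma^2)/(c^2(4-c^2\gamma^2))$ increases with $\gamma$, so it is at most $1-\kappa^2$. Apply (6).

(ii) In $\mathbb R^D$, take $z'=z+\sigma_0Le$. With $t=d(w,z)\in[0,L]$, convexity in $t$ gives

$$d(w,z')^2\le t^2-2\sigma_0^2Lt+\sigma_0^2L^2\le\max\{\sigma_0^2,\,1-\sigma_0^2\}L^2\le\lambda^2L^2 .$$

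On the sphere, write $H=L^2/2=1-\cos\phi$ with $\phi\le\pi/2$. Put

$$t=\tfrac12\sigma_0\sin\phi,\qquad z'=(z+te)/\sqrt{1+t^2}.$$

Since $H\le\sin^2\phi\le2H$, we have $\sigma_0^2H/4\le t^2\le\sigma_0^2H/2$. If $w$ makes an angle $\phi'\le\phi$ with $z$, concavity in $\phi'$ gives

$$\langle w,z+te\rangle\ge\cos\phi'+t\sigma_0\sin\phi'\ge\min\{1,\ \cos\phi+2t^2\}.$$

Dividing by $\sqrt{1+t^2}$ lowers the right side by at most $t^2/2$. Therefore

$$\tfrac12d(w,z')^2=1-\langle w,z'\rangle\le\max\{t^2/2,\ H-3t^2/2\}\le\lambda^2H.\qquad\blacksquare$$

### A.3. Proof of Lemma 4

Let $\theta=\arccos\kappa$ and $\psi=\min\{\theta,\arctan\sqrt{\rho_u}\}$. Admissibility gives

$$\tan\psi\le\sqrt{\rho_u},\qquad \frac{\sin(\theta-\psi)}{\cos\psi}=\sin\theta-\kappa\tan\psi\le\sqrt{\rho_q}. \tag{7}$$

For $\sigma<\cos\psi$, put

$$\Lambda=\frac{\sqrt{2\ln(10b)}+3}{\cos\psi-\sigma},\qquad N=\big\lceil4\exp\big((\Lambda+1)^2/2\big)\big\rceil .$$

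Draw independent standard Gaussian vectors $a_1,\dots,a_N$, and set

$$A_i=\{x:\langle a_i,x\rangle\ge\Lambda\cos\psi-2\},\qquad Q_i=\{y:\langle a_i,y\rangle\ge\Lambda\cos(\theta-\psi)-2\}.$$

(i) By the Gaussian tail bound, the two expected counts are at most

$$\exp\big(\tfrac12\Lambda^2\sin^2\psi+O(\Lambda)\big)\quad\text{and}\quad\exp\big(\tfrac12\Lambda^2\sin^2(\theta-\psi)+O(\Lambda)\big).$$

As $b\to\infty$, we have $\Lambda^2/2=(1+o(1))\ln b/(\cos\psi-\sigma)^2$. So (7) proves the claim for small $\sigma$ and large $b$.

(ii) Choose a unit vector $e$ on the arc from $x$ to $y$, within angle $\psi$ of $x$ and within angle $\theta-\psi$ of $y$. Write $a_i=te+a'$ with $a'\perp e$, so that $t$ and $a'$ are independent. The event $t\in[\Lambda,\Lambda+1]$ has probability at least $\exp(-(\Lambda+1)^2/2)/\sqrt{2\pi}$. Condition on it.

Then $x\notin A_i$ requires $\langle a',x\rangle<-2$, which has probability below $1/40$. The same holds for $y\notin Q_i$.

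A member $x'\in X$ with $\langle x',e\rangle<\sigma$ lies in $A_i$ only if

$$\langle a',x'\rangle\ge\Lambda(\cos\psi-\sigma)-3=\sqrt{2\ln(10b)},$$

which has probability at most $1/(10b)$. At most $|X|/(10b)$ other members exist, so the conditional mean of $|X\cap A_i|$ is at most $|X|/(5b)$. By Markov's inequality, $|X\cap A_i|>|X|/b$ has probability at most $1/5$.

Index $i$ thus succeeds with conditional probability at least $3/4$. All $N$ indices fail with probability at most $\exp(-3/\sqrt{2\pi})<1/2$. $\blacksquare$

### A.4. Proof of Lemma 5

Choose $c_1\in(1,c)$ so that $\kappa_1=1-1/c_1^2$ satisfies $\kappa_1^2\ge\kappa_0^2-\zeta$. Let $\xi=(c-c_1)/2$. Apply Lemma 4 with $\kappa_1$, $\rho_u=0$ and $\rho_q=1-\kappa_1^2$. Take $\sigma\le1$ small enough that $(1+\sigma)(c_1+\xi)^2\le c^2$, and take $b\ge2^{1/\zeta}$.

Build the $\mathbb R^D$ tree of Proposition 1(A), rooted at the given ball and with $h=\lceil\log_b|P|\rceil$, making three changes.

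1. Omit Step 1. Instead, split the root and each newly formed cluster by distance from its center $z$. The parts are a *core* $\{d(w,z)\le\xi\gamma\}$ and $O(\log n)$ *shells* $\{t_0<d(w,z)\le t_0+\xi\gamma\}$. Each nonempty part is a separate node. Filter children inherit their parent's shell.
2. A core is a leaf, and is scanned only if $d(u,z)\le(1+\xi)\gamma$.
3. A shell node with $\ell<h$ also stores its remainder after Step 2. Let $y=d(u,z)$. The query always visits the cluster children. If $y^2+t_0^2\ge c_1^2\gamma^2$, it follows the filters as before. Otherwise it scans the remainder.

*Correctness.* Let $d(u,v)\le\gamma$. A visited core containing $v$ is scanned. Suppose instead that $v$ is in the remainder of a shell node at which filters are followed, and let $t=d(v,z)$. Then $y^2+t^2\ge c_1^2\gamma^2$, which forces $y>0$. Moreover,

$$\langle\pi_z(u),\pi_z(v)\rangle\ge\frac{y^2+t^2-\gamma^2}{2yt}\ge1-\frac{\gamma^2}{y^2+t^2}\ge\kappa_1 .$$

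The remainder is spread, so each filter step succeeds with probability at least $1/2$. As before, $O(2^h\log n)$ independent copies reduce the failure probability to $n^{-6}$.

*Cost.* The earlier recursion applies with $K=O(\log^2n)$ and $J=O(\log\log n)$. In expectation, the query visits $|P|^{1-\kappa_0^2}n^{O(\zeta)}$ nodes, and each point belongs to $n^{O(\zeta)}$ nodes. This gives the space bound and accounts for all work except scans.

A node with $\ell=h$ has at most one point. Every point of a scanned core lies within $(1+2\xi)\gamma\le c\gamma$ of $u$.

In a scanned remainder, every point $w$, with $t=d(w,z)$, has $y^2+t^2\le(c_1+\xi)^2\gamma^2$. If $y=0$, all these points lie within $c\gamma$ of $u$. Otherwise, because the remainder is spread, at least half of them satisfy $\langle\pi_z(w),-\pi_z(u)\rangle<\sigma$. For those points,

$$d(u,w)^2\le y^2+t^2+2\sigma yt\le(1+\sigma)(y^2+t^2)\le c^2\gamma^2 .$$

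So at least half of every scanned core or remainder lies within $c\gamma$ of $u$. Each such point belongs to $n^{O(\zeta)}$ nodes in expectation, which bounds the total cost of the scans. Rescaling $\zeta$ completes the proof. $\blacksquare$
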